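# Learning and Control with Quasi-Polynomial Peak for Convex Sets of Plants with Bounded Row Sums and Bounded $\ell_1$ Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the peak that a controller incurs while learning to control a linear system under adversarial $\ell_\infty$-bounded disturbances. The plant $[A\ B]$ lies in a known compact convex set. Every member of the set has absolute row sums at most $M$ and, if it were known, could be controlled linearly with peak-to-peak gain below $\gamma$. The input matrix may be unknown, the uncertainty unmatched, and the plant underactuated or uncontrollable. For fixed $M$ and $\gamma$, we give a randomized controller that, with high probability, stabilizes the plant after $\mathrm{polylog}(d)$ steps and with peak $\exp(\mathrm{polylog}(d))$, where $d$ is the number of states plus inputs. Asymptotically it attains the $\ell_1$-optimal bound of the true plant, up to any prescribed tolerance. Randomization is necessary: on one such set every deterministic controller has peak $\exp(\Omega(\sqrt d))$. Convexity can be dropped when the input matrix, or a controllability matrix of fixed depth, is square with a bounded inverse.

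## I. Introduction

An adaptive controller must gather data from the plant it is trying to stabilize, and an unstable plant grows in the meantime. Ho, Matni and Doyle [1] formulated the resulting worst-case peak as a min-max problem. They bounded it for a scalar plant in a convex polytope of controllable models, by shrinking the set of models consistent with the data until one gain stabilizes all of them. They left the vector valued problem and the use of injected noise to future work. Ho [2] later found the exact scalar value for a known input gain, and showed that neither probing nor randomization improves it.

The known bounds for general vector valued plants are exponential. Chen and Hazan [3] proved that every controller pays $2^{\Omega(d)}$ on plants of bounded spectral norm, and [3], [4] give exponential upper bounds. Consistent model chasing [5], [6] handles convex uncertainty sets and $\ell_\infty$ disturbances. Its peak bound is exponential in a power of the dimension, or of a local dimension when the network graph is known. In [7], [8] the exponent is instead governed by the number of unstable modes, which may be of order $d$.

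Logarithmic dependence on $d$ is known for two related tasks. Sparse systems can be identified from few samples if a stabilizing controller is given [9]. Mirror descent adaptive laws have such regret bounds for matched uncertainty and a known input map [10]. Those bounds involve the size of the realized signals, so they do not bound the peak in advance.

The hard plants of [3] have row sums of order $\sqrt d$. In the setting of [1] the natural size of a plant is its largest absolute row sum, and for a network with bounded total coupling per node this does not grow with $d$. We ask whether such a plant, if it is easy to control when known, can still be exponentially hard to learn.

Our main result, Theorem V.1, says that it cannot, provided that the uncertainty set is convex and the controller injects random noise. If row sums are at most $M$ and known-model $\ell_1$ costs are below $\gamma$, then with probability $1-\delta$ the peak is at most
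$$\exp\!\big(C\ln^{c}(d/\delta)\big)$$
times the size of the initial state and the disturbance. Here $C$ depends only on $M$ and $\gamma$, and $c=O(\gamma\ln 2\gamma)$. No sparsity, graph, spectral gap or bound on the number of unstable modes is assumed. We know of no earlier subexponential bound for this class.

The controller does not identify the plant. It learns $O(\ln d)$ gains in turn, each of which contracts the random signal left by its predecessors. The main difficulty is to learn one such gain when $B$ is unknown and the state cannot be assigned, since the data needed to check a model then depend on that model. We resolve this by a nested search through the consistent set.

Section II defines the problem, and Section III gives the lower bound for deterministic controllers. Section IV reduces stabilization to contracting one distribution at a time. Section V proves the main theorem, and Section VI treats a nonconvex class. Sections VII and VIII contain examples and open questions.

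## II. System and Problem Definition

### A. System Dynamics

We write $\|\cdot\|$ for the $\ell_\infty$ norm of a vector and for the induced matrix norm, which is the largest absolute row sum. The largest Euclidean norm of a row of $X$ is $\|X\|_{2,\infty}$. Note that $\|YX\|_{2,\infty}\le\|Y\|\,\|X\|_{2,\infty}$. Absolute values $|\cdot|$ are entrywise.

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le\eta,\qquad \Theta=[A\ B]\in\mathcal P_0, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Put $d=n+m$ and $z_t=(x_t,u_t)$. The controller knows $\mathcal P_0$ and $\eta>0$, and it observes the state along a single trajectory.

The adversary knows the control law and fixes $\Theta$ in advance. It may choose $w_t$ as any function of what has happened up to time $t$, including the random numbers drawn so far.

**Definition II.1.** A *response* of $\Theta$ is a sequence $Z_s=\begin{bmatrix}X_s\\U_s\end{bmatrix}\in\mathbb R^{d\times n}$ with $X_0=I$ and $X_{s+1}=\Theta Z_s$. Its *gain* is $\|[Z_0\ Z_1\ \cdots]\|$. The infimum of these gains is $\gamma^*(\Theta)\ge1$.

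Responses are the closed-loop maps from $w$ to $z$ under linear time-invariant dynamic state feedback [11]. Thus $\gamma^*(\Theta)$ is the $\ell_1$-optimal cost of the known plant.

**Definition II.2.** Let $M\ge1$ and $\gamma>1$. The set $\mathcal P_0$ is *$(M,\gamma)$-admissible* if it is compact and convex, and every $\Theta\in\mathcal P_0$ has $\|\Theta\|\le M$ and $\gamma^*(\Theta)<\gamma$.

Different members of $\mathcal P_0$ may need entirely different controllers.

### B. Consistent Sets

As in [1], the consistent set at time $t$ is
$$\mathcal P_t=\{\Theta'\in\mathcal P_0:\ \|x_{s+1}-\Theta'z_s\|\le\eta\ \text{ for all } s<t\}.$$
These sets decrease with $t$ and contain the true plant. They are compact and convex when $\mathcal P_0$ is.

### C. Problem Statement

We want to bound $\sup_t\|z_t\|$ with probability at least $1-\delta$, for every $\Theta\in\mathcal P_0$ and every disturbance strategy. Throughout,
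$$\delta\in(0,\tfrac12),\qquad \Lambda=\ln(d/\delta)>1,\qquad \alpha=\tfrac1{64}.$$

We group time into blocks of $h$ steps. With $v=(u_t,\dots,u_{t+h-1})$,
$$x_{t+h}=Fx_t+Gv+\bar w,\qquad F=A^h,\quad G=[A^{h-1}B\ \cdots\ B].$$
Primes and hats on $F,G$ refer to the corresponding model.

**Definition II.3.** A *plan* for $\Theta$ is a matrix $K\in\mathbb R^{hm\times n}$ with $\|K\|\le\gamma$ and $\|F+GK\|\le\alpha$.

Finding a plan for a given model is a linear program. The next lemma is a matrix form of the standard argument that a robustly invariant set is contractive.

**Lemma II.1.** If $\gamma^*(\Theta)<\gamma$ and $h\ge(\gamma+1)\ln(64\gamma)$, then $\Theta$ has a plan.

*Proof.* Take a response of gain at most $\gamma$. Let $\Omega$ be the set of finite sums $X=\sum_sX_sW_s$ with square matrices $W_s$ satisfying $\|W_s\|\le1$. For such an $X$ put $U=\sum_sU_sW_s$ and
$$Y=AX+BU=\sum_sX_{s+1}W_s.$$
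The matrices $X,U,Y$ have norm at most $\gamma$. Hence $Y+X_0(Y/\gamma)\in\Omega$, that is, $Y\in\lambda\Omega$ with $\lambda=\gamma/(\gamma+1)$.

Starting from $I\in\Omega$ and rescaling at each step, we obtain $h$ input matrices of norm at most $\gamma$ that steer $I$ into $\lambda^h\Omega$. Stack them to form $K$. Then $\|F+GK\|\le\gamma\lambda^h\le\alpha$. ∎

## III. A Lower Bound for Deterministic Controllers

For $a>1$, consider the polytope $\mathcal P_0=\{[A\ I]:\|A\|\le a\}$. It is $(a+1,a+1)$-admissible, as the feedback $u=-Ax$ shows. We follow the idea of the deterministic adversary in [3], while keeping the row sums bounded.

**Theorem III.1.** Let $x_0=0$ and $k=\lfloor\sqrt n\rfloor$. For every deterministic causal controller there are a plant in this polytope and a disturbance with $\|w_t\|\le\eta$ such that $\|x_k\|\ge\eta a^{k-1}$.

*Proof.* Choose disjoint index sets $I_2,\dots,I_k$ with $|I_t|=t$. Let $s_t$ be the $\ell_\infty$ distance from $x_t$ to $V_t=\mathrm{span}(x_0,\dots,x_{t-1})$. Choose $w_0$ so that $s_1=\|u_0+w_0\|\ge\eta$, and let all later disturbances vanish.

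We construct $A$ in stages, starting from zero. Suppose that the current matrix generates $x_1,\dots,x_t$ and has nonzero rows only in $I_2,\dots,I_t$. By duality there is a row vector $\psi$ with $\|\psi\|_1=1$ that vanishes on $V_t$ and has $\psi x_t=s_t$. Since $\dim V_{t+1}\le t$, there is also a row vector $\phi$ supported on $I_{t+1}$, with $\|\phi\|_1=1$, that vanishes on $V_{t+1}$.

Add $\pm a\,\mathrm{sign}(\phi)^{\mathsf T}\psi$ to the matrix. This keeps $\|A\|\le a$ and leaves $x_1,\dots,x_t$ and $u_t$ unchanged. It changes $\phi x_{t+1}$ by $\pm as_t$. For one of the two signs, $s_{t+1}\ge|\phi x_{t+1}|\ge as_t$. ∎

This polytope also shows why the controller cannot wait for the consistent set to become small. After fewer than $n$ transitions, some $\psi$ with $\|\psi\|_1=1$ annihilates all the states to which $A$ has been applied. If $\|A\|\le a-1$, adding $\pm\psi$ to a row of $A$ gives two consistent plants. No single gain makes both of them contractions in $\ell_\infty$.

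## IV. Periodic State-Feedback from Random Experiments

In this section $h,M,\gamma\ge1$ are arbitrary. We assume only that every member of $\mathcal P_0$ has norm at most $M$ and that the true plant has a plan. Set
$$H=2h\gamma M^h,\qquad L=\lceil\log_2(10H\sqrt d)\rceil,\qquad \sigma=\frac1{2M^h}.$$

Induction over a block gives $\|[F\ G]\|\le M^h$ and $\|\bar w\|\le H\eta/2$. So $\|F+GK\|\le H/2$ whenever $\|K\|\le\gamma$. If a block starts at $x$ and uses the input $Kx+v'$ with such a $K$, then each of its states and inputs $y$, including the final state, satisfies
$$\|y\|+\eta\le H(\|x\|+\eta)+M^h\|v'\|. \tag{2}$$

### A. Contracting One Distribution at a Time

Given gains $K_1,K_2,\dots$, put $T_l=F+GK_l$ and
$$\Xi_1=\sigma G,\qquad \Xi_{l+1}=[\,2T_l\Xi_l\ \ \ \sigma G\,].$$
The matrix $\Xi_l$ maps injected input noise to the state, and it depends only on the plant and on $K_1,\dots,K_{l-1}$.

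**Definition IV.1.** The gain $K_l$ is *good* if $\|K_l\|\le\gamma$ and $\|T_l\Xi_l\|_{2,\infty}\le1/4$.

We have $\|\Xi_1\|_{2,\infty}\le1$, and a good $K_l$ gives $\|\Xi_{l+1}\|_{2,\infty}\le1$. Goodness bounds the variance of each coordinate under one distribution, and is far weaker than $\|T_l\|<1$. Training each stage on the distribution produced by the earlier ones is the idea of forward training in imitation learning [12].

**Lemma IV.1.** If $K_1,\dots,K_L$ are good, then $\|T_L\cdots T_1\|\le1/2$.

*Proof.* The blocks of $\Xi_{L+1}$ are $\sigma2^{L-k}T_L\cdots T_{k+1}G$ for $0\le k\le L$. Each has $hm$ columns and rows of Euclidean norm at most one. Therefore
$$\|T_L\cdots T_{k+1}G\|\le2M^h\sqrt{hm}\;2^{k-L}.$$
Let $K_*$ be a plan for the true plant and put $T_*=F+GK_*$. Telescoping gives
$$T_L\cdots T_1=T_*^L+\sum_{k=1}^LT_L\cdots T_{k+1}\,G\,(K_k-K_*)\,T_*^{k-1}.$$
The norm of the right side is at most
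$$\alpha^L+4H\sqrt m\,2^{-L}\sum_{k\ge1}(2\alpha)^{k-1}\le5H\sqrt d\,2^{-L}\le\tfrac12.\qquad∎$$

So noise at the input suffices even when part of the state is unreachable.

The *periodic controller* applies $K_1,\dots,K_L$ cyclically, one gain per block. By (2), its signals in a period starting at time $t$ are bounded by $H^L(\|x_t\|+\eta)$. If the gains are good, then also
$$\|x_{t+hL}\|\le\tfrac12\|x_t\|+H^L\eta. \tag{3}$$

### B. Experiments without Resets

As in [3], we make each probe large enough to dominate the current state and the disturbance.

**Lemma IV.2.** Let $l\le L$ and $0<\zeta\le1$, and let $K_1,\dots,K_{l-1},K$ have norm at most $\gamma$. In $l+1$ blocks, using a fresh vector $g$ of independent uniform signs, the controller can obtain vectors $y,y^+$ with
$$\|y-\Xi_lg\|\le\zeta/H,\qquad \|y^+-(F'+G'K)y\|\le\zeta/2. \tag{4}$$
The second bound holds for every $\Theta'$ that is consistent at the end of the experiment. If the experiment starts at $x_t$, then the norm of each of its states and inputs, plus $\eta$, is at most $H^{3L+3}(\|x_t\|+\eta)/\zeta$.

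*Proof.* Put $\chi=\|x_t\|+\eta$, $r=H^{L+1}\chi/\zeta$ and $K_0=0$. Write $g=(g_0,\dots,g_{l-1})$ with $g_k\in\{\pm1\}^{hm}$. In block $k=0,\dots,l-1$ apply
$$K_kx+2^{l-1-k}r\sigma g_k,$$
where $x$ is the state at the start of that block. Then apply $Kx$ for one more block. Let $ry$ and $ry^+$ be the states before and after this last block.

Fix the realized disturbances. By linearity, $ry-r\Xi_lg$ is the state that would result from $g=0$. By (2) its norm is at most $H^L\chi=r\zeta/H$. A consistent model explains the last block with a disturbance term of norm at most $H\eta/2\le r\zeta/2$. This proves (4).

Iterating (2) gives the bound $H^{L+1}(\chi+2^Lr)\le H^{3L+3}\chi/\zeta$ for the last claim. ∎

## V. Learning and Control for Convex Uncertainty Sets

Let $\mathcal P_0$ be $(M,\gamma)$-admissible and set $h=\lceil(\gamma+1)\ln(64\gamma)\rceil$. By Lemma II.1 every member has a plan. For a constant $\kappa=\kappa(M,\gamma)\ge1$ chosen below, let
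$$N=\lceil\kappa\Lambda\rceil,\quad b=1+\sqrt N,\quad W=\Big\lceil\Lambda\big(12Hb/\alpha\big)^2\Big\rceil,\quad J=\lceil2Hb\Lambda/\alpha\rceil .$$

Suppose that $K_1,\dots,K_{l-1}$ have been chosen. To construct $K_l$, we first find a model whose own plan works on a weighted average of the coordinates. We then combine several such plans into a gain that works on every coordinate.

### A. Searching the Consistent Set

Let $\mu$ be a probability row vector on the $n$ state coordinates.

**Definition V.1.** A *test* of a model $\hat\Theta\in\mathcal P_0$ computes a plan $K$ for it and puts $\hat T=\hat F+\hat GK$. It runs $N$ experiments of Lemma IV.2 with this $K$ and $\zeta=\alpha$, and records the residuals $e=y^+-\hat Ty$. If some experiment has $\|y\|>b$, learning *aborts*. Otherwise the model *passes* if $\mu|e|\le\alpha$ in all $N$ experiments, and *fails* if not.

We will choose models so that each failure removes a whole convex piece of the consistent set. Let $p=1+1/\Lambda$. For a nonnegative row vector $\nu$ of total mass at most one, define
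$$f_\nu(\Theta')=M^{-2}\sum_i\nu_i\|\Theta'_i\|_p^2,$$
where $\Theta'_i$ is row $i$. This function is convex and takes values in $[0,1]$ on $\mathcal P_0$. The choice of $p$ is the usual one in mirror descent over $\ell_1$ balls; see for example [10].

The search is the call $\mathrm{Search}(0,\mathcal P_0,\mu)$ of the following procedure, in which $t$ always denotes the current time.

> **Search**$(s,\mathcal Q,\nu_s)$. While $\mathcal Q\cap\mathcal P_t\neq\emptyset$:
>
> 1. Let $\Theta^s=[A^s\ B^s]$ minimize $f_{\nu_s}$ on $\mathcal Q\cap\mathcal P_t$. (Here $s$ is an index, not a power.)
> 2. Store $\mathcal Q_s=\{\Theta'\in\mathcal Q\cap\mathcal P_t:\ f_{\nu_s}(\Theta')\le f_{\nu_s}(\Theta^s)+1/W\}$ and $\nu_{s+1}=\nu_s|A^s|/M$.
> 3. If $s<h-1$, call Search$(s+1,\mathcal Q_s,\nu_{s+1})$. If $s=h-1$, test $\Theta^s$, and end the entire search if it passes.

Each $\nu_s$ has mass at most one. It measures how strongly the rows of the model, $s$ steps before the end of a block, influence the coordinates weighted by $\mu$. The nesting is needed because these weights depend on the model.

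**Lemma V.1.** At the start of any test, all $\Theta',\Theta''\in\mathcal Q_{h-1}$ and all $x,v$ satisfy
$$\mu\,\big|(F'-F'')x+(G'-G'')v\big|\le2h\rho M^h\max(\|x\|,\|v\|),$$
where $\rho=6\sqrt{\Lambda/W}\le\alpha/(2Hb)$.

*Proof.* For $1\le p\le2$ we have the uniform convexity inequality [13]
$$\Big\|\frac{\theta+\theta'}2\Big\|_p^2+(p-1)\Big\|\frac{\theta-\theta'}2\Big\|_p^2\le\frac{\|\theta\|_p^2+\|\theta'\|_p^2}2 .$$
Let $\Theta'\in\mathcal Q_s$. By convexity, the midpoint of $\Theta'$ and $\Theta^s$ lies in the set on which $\Theta^s$ minimizes $f_{\nu_s}$. Applying the inequality to each row gives
$$\sum_i\nu_{s,i}\|\Theta'_i-\Theta^s_i\|_p^2\le4\Lambda M^2/W.$$
On $\mathbb R^d$ we have $\|\theta\|_1\le d^{1/(\Lambda+1)}\|\theta\|_p\le3\|\theta\|_p$. By Cauchy–Schwarz,
$$\sum_i\nu_{s,i}\|\Theta'_i-\Theta^s_i\|_1\le M\rho. \tag{5}$$
Since $\mathcal Q_{h-1}\subseteq\dots\subseteq\mathcal Q_0$, both $\Theta'$ and $\Theta''$ satisfy (5) for every $s$.

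Normalize $\max(\|x\|,\|v\|)=1$. Let $z'_k,z''_k$ be the undisturbed trajectories of the two models from $x$ under the inputs $v$. Their norms are at most $M^k$. The difference $\Delta_k$ of their states satisfies, for each $s$,
$$\Delta_{k+1}=A^s\Delta_k+(\Theta'-\Theta^s)z'_k-(\Theta''-\Theta^s)z''_k .$$
Taking $s=h-1-k$ and using (5),
$$\nu_{h-1-k}|\Delta_{k+1}|\le M\,\nu_{h-k}|\Delta_k|+2\rho M^{k+1}.$$
As $\Delta_0=0$, induction gives $\nu_{h-k}|\Delta_k|\le2k\rho M^k$. The case $k=h$ is the claim. ∎

**Lemma V.2.** Within $W^h$ tests, the search either aborts or finds a model that passes.

*Proof.* Suppose that a test does not abort and that some $\Theta'\in\mathcal Q_{h-1}$ is still consistent after it. The tested model also lies in $\mathcal Q_{h-1}$. By (4) and Lemma V.1 with $(x,v)=(y,Ky)$, every residual satisfies
$$\mu|e|\le\alpha/2+2h\rho M^h\gamma b=\alpha/2+H\rho b\le\alpha .$$
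So the model passes. Hence a failed test leaves $\mathcal Q_{h-1}\cap\mathcal P_t$ empty.

At the other levels, the recursive call returns only when $\mathcal Q_s\cap\mathcal P_t$ is empty. Thus, within any one call, successive minima in step 1 increase by more than $1/W$. They lie in $[0,1]$, so each call has at most $W$ iterations, and there are at most $W^h$ tests.

The outermost loop cannot end with an empty set, because $\mathcal P_t$ contains the true plant. ∎

### B. From Averages to All Coordinates

We now apply multiplicative weights, as in boosting [14], with the state coordinates in the role of training examples. Start with $\omega_i=1$ for all $i$. For $j=1,\dots,J$:

1. Run the search with $\mu=\omega/\sum_i\omega_i$.
2. Let $K^{(j)}$ be the plan used in the passed test, and let $\ell^{(j)}_i$ be the mean of $|e_i|$ over its $N$ experiments.
3. Multiply each $\omega_i$ by $1+\ell_i^{(j)}/(2Hb)$.

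Finally, set $K_l=\frac1J\sum_jK^{(j)}$.

**Lemma V.3.** Suppose that $K_1,\dots,K_{l-1}$ are good. With conditional probability at least $1-3JW^hNd\exp(-N/40)$, there is no abort and $K_l$ is good.

*Proof.* Consider a test with plan $K$, and put $T=F+GK$. The matrices $\Xi_l$ and $(T-\hat T)\Xi_l$ are determined before its sign vectors are drawn. By Lemma A.1(a),(b), the following two statements hold except with conditional probability $3Nd\exp(-N/40)$:

- All $N$ sign vectors satisfy $\|\Xi_lg\|\le\sqrt N$.
- For every row $\phi$ of $(T-\hat T)\Xi_l$, the mean of $|\phi g|$ is at least $\|\phi\|_2/3$.

There are at most $JW^h$ tests. Assume that both statements hold in all of them. The first statement and (4) rule out an abort.

Since $\|T-\hat T\|\le H$, (4) gives
$$\|e\|\le2Hb,\qquad \|e-(T-\hat T)\Xi_lg\|\le2\alpha .$$
Also $\|\hat T\Xi_l\|_{2,\infty}\le\alpha$. By the second statement, row $i$ of $(F+GK^{(j)})\Xi_l$ therefore has Euclidean norm at most
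$$\alpha+3\big(\ell_i^{(j)}+2\alpha\big). \tag{6}$$

A passed test has $\mu\ell^{(j)}\le\alpha$, so each round multiplies $\sum_i\omega_i$ by at most $\exp(\alpha/(2Hb))$. Since $1+s\ge2^s$ on $[0,1]$, the final weights satisfy
$$2^{\sum_j\ell_i^{(j)}/(2Hb)}\le\omega_i\le n\exp\big(J\alpha/(2Hb)\big).$$
By the choice of $J$, the mean of $\ell_i^{(j)}$ over $j$ is at most $2\alpha/\ln2\le3\alpha$, for every $i$.

The map $K\mapsto(F+GK)\Xi_l$ is affine. Averaging (6) gives $\|T_l\Xi_l\|_{2,\infty}\le16\alpha=1/4$. An average of plans also has norm at most $\gamma$. ∎

### C. The Complete Controller

**Theorem V.1 (Randomized Learning and Control).** Let $M\ge1$, $\gamma>1$ and $h=\lceil(\gamma+1)\ln(64\gamma)\rceil$. There is a constant $C=C(M,\gamma)$ with the following property. For every $(M,\gamma)$-admissible $\mathcal P_0$, every $\delta\in(0,\frac12)$ and every $\varepsilon\in(0,1]$, there is a randomized causal controller such that, for all $\Theta\in\mathcal P_0$, all $x_0$ and all disturbance strategies, with probability at least $1-\delta$:

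1. The peak satisfies
$$\sup_t\|z_t\|\le\exp\!\big(C\Lambda^{2h+5}\big)(\|x_0\|+\eta).$$
2. Probing ends at a time $\tau\le C\Lambda^{2h+5}$, and for $t\ge\tau$,
$$\|z_t\|\le d^C\big(2^{-(t-\tau)/(C\ln d)}\|x_\tau\|+\eta\big).$$
3. The asymptotic deviation satisfies
$$\limsup_{t\to\infty}\|z_t\|\le(1+\varepsilon)^2\gamma^*(\Theta)\,\eta .$$

*Proof.* Implied constants depend only on $M$ and $\gamma$.

*Learning.* The controller constructs $K_1,\dots,K_L$ as above. Uniformly in $\kappa\ge1$ we have $L=O(N)$, $J=O(N^{3/2})$ and $W=O(N^2)$. So the number of experiments is at most
$$LJW^hN=O(N^{2h+4}).$$
By Lemma V.3, all gains are good except with probability $O(N^{2h+4})\,d\exp(-N/40)$. For $\kappa$ large enough this is at most $d\exp(-N/80)\le\delta$. Assume from now on that all gains are good.

By Lemma IV.2, each experiment lasts $O(\Lambda)$ steps and multiplies $\|x\|+\eta$ by at most $\exp(O(\Lambda))$. This gives the bound on $\tau$, and claim 1 up to time $\tau$.

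*Recovery.* Put $\bar r=3H^L\eta$. The controller runs the periodic controller until a period ends with $\|x\|\le\bar r$. By (3) this happens in finite time. Since $H^L=d^{O(1)}$ and $hL=O(\ln d)$, the bound of claim 2 holds during this phase.

*Passive operation.* This phase uses the unfalsified model of nearly least cost, a principle taken from Sokolov's work [15]. At its starting time $t_0$, choose $\hat\Theta\in\mathcal P_{t_0}$ and a response $(Z_s)$ of $\hat\Theta$ with gain at most
$$(1+\varepsilon)\inf_{\Theta'\in\mathcal P_{t_0}}\gamma^*(\Theta')\le(1+\varepsilon)\gamma^*(\Theta)\le2\gamma .$$
Put $\hat w_{t_0-1}=x_{t_0}$, and $\hat w_t=x_{t+1}-\hat\Theta z_t$ for $t\ge t_0$. Apply $u_t=\sum_{s=0}^{t-t_0}U_s\hat w_{t-1-s}$. By induction,
$$z_t=\sum_{s=0}^{t-t_0}Z_s\hat w_{t-1-s}. \tag{7}$$
At the first $t\ge t_0$ with $\|\hat w_t\|>(1+\varepsilon)\eta$, discard $\hat\Theta$. Run a new recovery phase from time $t+1$, and then start a new passive phase.

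By (7), $\|z_t\|\le2\gamma\bar r$ throughout a passive phase, including its last step. The next recovery therefore starts from a state of norm at most $2M\gamma\bar r+\eta$. All signals after the first recovery are thus bounded by $d^{O(1)}\eta$. This proves claims 1 and 2.

If $\hat\Theta$ is discarded at time $t$, every model $\Theta'$ chosen later satisfies $\|(\Theta'-\hat\Theta)z_t\|>\varepsilon\eta$. The chosen models are therefore pairwise more than $\varepsilon\eta/(2\gamma\bar r)$ apart. Since $\mathcal P_0$ is bounded, some passive phase lasts forever. In that phase $\|\hat w_t\|\le(1+\varepsilon)\eta$ for all $t\ge t_0$, and $Z_s\to0$. Claim 3 follows from (7). ∎

The learning phase solves polylogarithmically many convex programs. The choice of model in the passive phase need not be a convex problem, but it is needed only for claim 3. Claims 1 and 2 also hold if the periodic controller is kept forever.

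The controller can also protect itself against the event of probability $\delta$. It restarts learning with fresh signs after an abort, or after a period that violates (3). Each attempt succeeds with conditional probability at least $1-\delta$, so almost surely there is a last attempt. The proof of claim 3 uses (3) only for the periods actually run. With restarts, claim 3 therefore holds almost surely.

## VI. Unknown Actuation without Convexity

In the scalar case, a convex set with $b\ne0$ fixes the sign of the input gain. We now remove all such prior knowledge for plants whose matrix $G$ is square. For $h=1$ the class below contains every plant with $\|[A\ B]\|\le M$ and $\|B^{-1}\|\le M$, which is the $\ell_\infty$ counterpart of the class in [4]. The controller does not even know which actuator acts on which state.

**Theorem VI.1.** Let $M\ge2$, $h\ge1$, $n=hm$ and $\beta=M^h$. Let $\mathcal P_0$ consist of all $\Theta$ with $\|\Theta\|\le M$ for which $G$ is invertible and $\|G^{-1}\|\le\beta$. Then the conclusions of Theorem V.1 hold with $\Lambda^4$ in place of $\Lambda^{2h+5}$, and with $C$ equal to an absolute constant times $\beta^{13}$.

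*Proof.* Implied constants are absolute in this proof. The matrix $K_*=-G^{-1}F$ has norm at most $\beta^2$ and satisfies $F+GK_*=0$. It defines a response of length $h$ and gain at most $h\beta^3$. Hence Section IV applies with $\gamma=2h\beta^3$, and $\gamma^*(\Theta)<\gamma$. The recovery and passive phases did not use convexity, so it suffices to find good gains.

*Regression.* Put $\epsilon_0=1/(20\beta)$. Let $X$ and $D$ be fixed matrices with $n$ rows, where $D$ is square, $\|X\|_{2,\infty}\le1$ and $\|D\|\le\beta^2$. Suppose that for each of $N$ fresh sign vectors $g$ we are given $\tilde y,\tilde v$ with
$$\|\tilde y-Xg\|\le\epsilon_0/\beta^2,\qquad\|\tilde v-DXg\|\le\epsilon_0. \tag{8}$$
Find $\hat D$ with $\|\hat D\|\le\beta^2$ and $\|\hat D\tilde y-\tilde v\|\le2\epsilon_0$ on all samples. This linear program is feasible, since $D$ solves it. Every solution has $\|(\hat D-D)Xg\|\le4\epsilon_0$ on all samples.

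By Lemma A.1(c), the empirical second moment matrix of $Xg$ is entrywise within $\epsilon_0^2/\beta^4$ of $XX^{\mathsf T}$, except with probability $2d^2\exp(-\Omega(N/\beta^{12}))$. Each row $\phi$ of $\hat D-D$ has $\|\phi\|_1\le2\beta^2$, and so $\|\phi X\|_2^2\le16\epsilon_0^2+4\epsilon_0^2$. Thus
$$\|(\hat D-D)X\|_{2,\infty}\le\frac1{4\beta}. \tag{9}$$

*Products with $G$.* Given $v$, apply the input $rv$ for one block, with $r=H(\|x\|+\eta)/\zeta$. The final state divided by $r$ is within $\zeta$ of $Gv$. We first describe the construction with exact data, and choose $\zeta$ at the end.

*A solver for $G$.* We build matrices $E_1,\dots,E_{2L}$. Put $R_0=I$ and
$$R_k=(I-E_kG)R_{k-1}=(G^{-1}-E_k)GR_{k-1}.$$
Suppose that $\|R_{k-1}\|_{2,\infty}\le4^{1-k}$. Apply the regression with $X=4^{k-1}GR_{k-1}/\beta$ and $D=G^{-1}$. Both $Xg$ and $DXg=4^{k-1}R_{k-1}g/\beta$ can be computed from $g$ with $k$ products by $G$. Taking $E_k=\hat D$, we get $\|R_k\|_{2,\infty}\le4^{-k}$ from (9).

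Given $q$, iterate $v_k=v_{k-1}+E_k(q-Gv_{k-1})$ from $v_0=0$. Then
$$G^{-1}q-v_{2L}=R_{2L}G^{-1}q .$$

*The gains.* For $l=1,\dots,L$, apply the regression with $X=\Xi_l$ and $D=K_*$. Lemma IV.2 with $K=0$ supplies $\Xi_lg$ and $F\Xi_lg$ to accuracy $\zeta$. The solver with $q=-F\Xi_lg$ supplies $K_*\Xi_lg$. Since $\|\Xi_lg\|\le\sqrt{Ln}$, its error is at most
$$\sqrt n\,4^{-2L}\beta^2\sqrt{Ln}\le\beta^2/(100H^2)\le\epsilon_0/2 .$$
Take $K_l=\hat D$. Then $T_l\Xi_l=G(K_l-K_*)\Xi_l$, so $K_l$ is good by (9).

*Accuracy and cost.* Each sample is computed by a linear recursion of $O(L)$ steps, whose coefficient matrices have norm at most $H$, followed by a scaling of at most $4^{2L}$. All vectors involved thus have norm $H^{O(L)}$, and data errors of size $\zeta$ change the results by at most $H^{O(L)}\zeta$. A choice $\zeta=H^{-O(L)}$ ensures (8). Each product or experiment then multiplies $\|x\|+\eta$ by at most $H^{O(L)}$.

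There are $3L$ regressions. They all succeed with probability at least $1-\delta$ for some $N=O(\beta^{12}\ln(Ld/\delta))$. They use $O(L^2N)$ products and $LN$ experiments. Both the learning time and the logarithm of the total growth are therefore $O(L^3N\ln H)$. Since $\ln H=O(\ln\beta)$ and $L=O(\Lambda\ln\beta)$, this is $O(\beta^{13}\Lambda^4)$. ∎

## VII. Examples

Split the state into unactuated and actuated nodes, and write
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_2\end{bmatrix}.$$
Fix $M\ge2$, and require $\|\Theta\|\le M$ and $\|B_2-I\|\le0.9$. The interconnection graph, the actuator gains and the cross-talk between actuators are all unknown.

*Damped unactuated nodes.* Add the constraint $\|A_{11}\|\le0.9$. The feedback $u=-B_2^{-1}[A_{21}\ A_{22}]x$ shows that $\gamma^*(\Theta)\le100M(M+1)$. This polytope contains uncontrollable plants, and plants with $m$ unstable modes.

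*Unstable unactuated nodes.* Instead, take the two groups of equal size and add $\|A_{12}-I\|\le0.9$. Now $A_{11}$ may be unstable, and its uncertainty is unmatched. The matrix $[AB\ \ B]$ is block triangular with diagonal blocks $A_{12}B_2$ and $B_2$. Its inverse, and hence $\gamma^*(\Theta)$, is bounded in terms of $M$ alone.

In both cases Theorem V.1 applies with constants that do not depend on the size of the network.

## VIII. Conclusions and Future Work

For convex sets of plants with bounded row sums and bounded known-model $\ell_1$ cost, injected noise gives a peak that is quasi-polynomial in the dimension, with high probability. No deterministic controller achieves this on all such sets. Randomization, which does not help in the scalar problem of [2], is thus essential in high dimension.

These results concern growth with the dimension. The constants are too large for practical use, and the degree $2h+5$ grows with $\gamma$. We have not proved a matching lower bound for randomized controllers, so a polynomial peak remains possible. It is also open whether convexity can be removed beyond the class of Theorem VI.1.

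## Appendix: Bounds for Random Signs

**Lemma A.1.** Let $g,g_1,\dots,g_N$ be independent vectors of independent uniform signs, and let $\phi,\psi$ be fixed row vectors.

(a) If $\|\phi\|_2\le1$ and $s>0$, then $\Pr(|\phi g|>s)\le2\exp(-s^2/2)$.

(b) $\Pr\big(\frac1N\sum_k|\phi g_k|<\|\phi\|_2/3\big)\le\exp(-N/40)$.

(c) If $\|\phi\|_2,\|\psi\|_2\le1$ and $0<s\le1$, then
$$\Pr\Big(\Big|\frac1N\sum_k(\phi g_k)(\psi g_k)-\phi\psi^{\mathsf T}\Big|>s\Big)\le2\exp(-cNs^2)$$
for an absolute constant $c>0$.

*Proof.* Part (a) is Hoeffding's inequality. Part (c) is Bernstein's inequality for products of sub-Gaussian variables [16, Ch. 2].

For (b), take $\|\phi\|_2=1$ and $Y=|\phi g|$. Then $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so $\mathbb EY\ge1/\sqrt3$ by Hölder's inequality. Since $Y\ge0$, for $s\ge0$ we have
$$\mathbb E\exp(-sY)\le1-s\,\mathbb EY+s^2/2\le\exp(-s/\sqrt3+s^2/2).$$
Markov's inequality with $s=1/\sqrt3-1/3$ bounds the probability by $\exp(-Ns^2/2)\le\exp(-N/40)$. ∎
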